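# A Short Proof of Talyansky's Lower Bound for Training Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Talyansky's thesis shows that the class of ergodic Markov chains on $n\ge2$ states cannot be learned from a path shorter than a certain threshold. The threshold is computed from one chain and a perturbation of two of its edges.

We prove this theorem as stated, for both transition and stationary edge probabilities, in a few lines. The proof adapts a slow-mixing example of Asadi, Paravi Torghabeh and Santhanam, and it works for every path length.

The thesis also claims that the given chain cannot be distinguished from its perturbation. We show that this lemma is false as stated, and prove two corrected forms with the same threshold. The first has an additive loss in the error probability. The second keeps the original error probability, provided the confidence parameter is small enough in terms of the two chains, their priors and a positive typicality tolerance.

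## Abbreviations and Notations

- MC — Markov chain
- $\iota,\ Q$ — initial distribution and transition matrix
- $\sigma(u),\ \sigma(u,v)$ — stationary probabilities of a state and of an edge
- $\mathcal M^{[n]}$ — the ergodic MCs on a fixed set $V$ of $n$ states
- $s=(s_0,\dots,s_l)$ — a path of length $l$
- $n(e|s)$ — the number of steps of $s$ along the edge $e$

## 1 Introduction

This paper contributes the following.

- It gives a direct proof of the main theorem of Talyansky [9], restated as Theorem 3.2. The same proof gives the later non-learnability theorems of [9], which are expressed in terms of the learned MC.
- It gives a counterexample to the bound of [9] for an individual pair of MCs, and proves two corrected bounds. One has an additive loss, and the other needs a sufficiently small confidence parameter.

The argument in [9] moves probability $\epsilon$ between two edges that leave the same state, and compares the choice between these edges with a coin toss. It uses sufficient statistics, strongly typical sequences, the sample complexity of testing coins, and a condition number for stationary distributions.

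The conclusion of the theorem, however, concerns the whole class $\mathcal M^{[n]}$, so we may choose the chains on which the learner fails. We choose two chains that are far apart and that both, with high probability, stay in their initial state throughout the sample. The proof needs only one balance equation and the triangle inequality.

That proof says nothing about the particular chain from which the threshold was computed. Since such information is a declared aim of [9], we treat it separately.

Section 2 reviews earlier work and Section 3 states the theorem. **Section 4 contains its complete proof.** Sections 5 and 6 concern an individual chain and its perturbation, and Section 4 does not depend on them. No result of [9] is used.

## 2 Related Work

### 2.1 Slow mixing

The idea of Section 4 is due to Asadi, Paravi Torghabeh and Santhanam [1, Examples 2 and 4]. They observe that two-state chains with different stationary distributions can produce the same constant sample. Their pair has stationary distributions $(1/2,1/2)$ and $(2/3,1/3)$, and nearly equal transition matrices. We adjust the parameters so that one pair covers both distances, every $n\ge2$ and every accuracy below $1/2$. Our contribution there is this adjustment and the observation that it replaces the whole argument for the theorems of [9].

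### 2.2 Minimax bounds

Hao, Orlitsky and Pichapati [4] note that the uniform risk of estimating a transition matrix does not decrease with the sample size if transition probabilities may be arbitrarily small. Wolfer and Kontorovich [11] obtain nearly matching upper and lower bounds in terms of the smallest stationary probability and the pseudo-spectral gap. Their lower bound uses spectral computations and families of many chains. It is stated for a row-wise $\ell_1$ error, success probability $9/10$ and $n=6k\ge12$.

### 2.3 Testing two chains

Sections 5 and 6 use classical ideas: Le Cam's two-point method [6], Billingsley's simulation of a chain from independent variables [2], Kac's return-time formula [5], and a change of measure to the distribution attaining Chernoff's exponent [3]. We prove the forms that we need.

Finite-length bounds for testing MCs appear in Watanabe and Hayashi [10]. Sethi et al. [7] control the effect of the initial state by a Poisson equation, as Lemma 6.1 does. Closest to Section 6 is Skórski's instance-wise bound for binary sources of bounded bias [8, Theorem 29], which also changes one row and uses an intermediate chain.

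## 3 Problem Statement

As in [9], the chains to be learned or distinguished are ergodic, and $\sigma(u,v)=\sigma(u)Q(u,v)$. The two distances are

$$\operatorname{dist}_Q(M,M')=\max_e|Q(e)-Q'(e)|,\qquad \operatorname{dist}_\sigma(M,M')=\max_e|\sigma(e)-\sigma'(e)|.$$

**Definition 3.1** ([9, Definition 5.1.3]). The class $\mathcal M^{[n]}$ is $(l,n,\alpha,\delta)_{\operatorname{dist}}$-*learnable* if some function $LA:V^{l+1}\to\mathcal M^{[n]}$ satisfies

$$P_M\big(\operatorname{dist}(LA(s),M)<\alpha\big)>1-\delta\qquad\text{for every }M\in\mathcal M^{[n]}.$$

Fix $\epsilon,\delta_B\in(0,1/2)$, $\theta\in[0,1]$, and priors $w_0,w_1>0$ with sum $1$. Let $M_0\in\mathcal M^{[n]}$, and let $e_0=(u,v_0)$ and $e_1=(u,v_1)$ be distinct edges. Let $M_1\in\mathcal M^{[n]}$ agree with $M_0$ except that

$$Q_1(e_0)=Q_0(e_0)+\epsilon,\qquad Q_1(e_1)=Q_0(e_1)-\epsilon .$$

Put

$$r=Q_0(e_0)+Q_0(e_1),\qquad p_i=\frac{Q_i(e_0)}{r},\qquad K=\max_{i=0,1}\big(\sigma_i(e_0)+\sigma_i(e_1)\big)=\max_{i=0,1} r\sigma_i(u).$$

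Let $B_i$ be the law of $m$ independent coins, each showing $0$ with probability $p_i$. The least Bayes error for deciding between $B_0$ and $B_1$ is

$$\beta_m=\sum_{x\in\{0,1\}^m}\min_i w_iB_i(x).$$

It is non-increasing in $m$. The sample complexity of this coin problem is $SC_B=\min\{m:\beta_m<\delta_B\}$.

Let $P_i$ be the law of a path of length $l$ under $M_i$, and let $P=w_0P_0+w_1P_1$. A path is *typical* for $M_i$ if $|n(e|s)/l-\sigma_i(e)|<\theta$ for every edge $e$. Let $\tau$ be the set of paths typical for $M_0$ or for $M_1$. Finally, let

$$\epsilon_\sigma=\epsilon\min_{i=0,1}\big(\sigma_0(u)-2\kappa(Q_0)\,Q_1(e_i)\big),$$

where $\kappa(Q_0)$ is the condition number used in [9]. We need only that it is nonnegative.

**Theorem 3.2** ([9, Corollary 5.4.9, Theorems 5.4.10 and 5.5.2]). *Suppose that*

$$1\le l\le \frac{SC_B}{K+2\theta},\tag{3.1}$$

*and let $\delta=\delta_BP(\tau)$. Then:*

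*(a) $\mathcal M^{[n]}$ is not $(l,n,\epsilon/2,\delta)_{\operatorname{dist}_Q}$-learnable.*

*(b) If $\epsilon_\sigma>0$, then $\mathcal M^{[n]}$ is not $(l,n,\epsilon_\sigma/2,\delta)_{\operatorname{dist}_\sigma}$-learnable.*

Theorem 5.4.10 of [9] is part (a) for the pair of edges that maximizes the threshold.

## 4 Sample Complexity of the Class of Markov Chains

**Theorem 4.1.** *Let $n\ge2$, $l\ge1$, $0<\alpha<1/2$ and $0\le\delta<1$. Then $\mathcal M^{[n]}$ is not $(l,n,\alpha,\delta)$-learnable in either distance.*

**Proof.** Fix distinct states $a,b$. Choose $\eta>0$ so small that $1-3\eta\ge2\alpha$ and $(1-\eta)^l\ge\delta$.

For $0<t<1$, define a chain $A_t$ that starts at $a$. Its next state is $a$ with probability $1-\eta$ if it is at $a$, and with probability $t$ if it is elsewhere. The rest of each row is spread uniformly over $V\setminus\{a\}$. All transition probabilities are positive, so $A_t$ is ergodic. The balance equation at $a$ is $\eta\,\sigma(a)=t(1-\sigma(a))$. Hence

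$$Q(b,a)=t,\qquad \sigma(a,a)=\frac{(1-\eta)\,t}{t+\eta}.$$

For $t=\eta^2$ both numbers are at most $\eta$. For $t=1-\eta$ both are at least $1-2\eta$. So $A_{\eta^2}$ and $A_{1-\eta}$ are at least $2\alpha$ apart in each distance.

Whatever a learner returns on the path $(a,a,\dots,a)$ is therefore at distance at least $\alpha$ from one of these two chains. That chain produces this path with probability $(1-\eta)^l\ge\delta$. ∎

**Proof of Theorem 3.2.** Since $e_0\ne e_1$, we have $n\ge2$. Also $\epsilon_\sigma\le\epsilon<1/2$ and $\delta<1/2$. Apply Theorem 4.1 with $\alpha=\epsilon/2$ for (a) and $\alpha=\epsilon_\sigma/2$ for (b). ∎

Theorems 5.5.3, 5.5.4, 6.0.6, 6.0.7, 7.1.5 and 7.1.6 of [9] also conclude that $\mathcal M^{[n]}$ is not learnable. They differ in how the length, the accuracy and the confidence are computed. Theorem 4.1 covers every value that the definition of learnability in [9] admits, so it proves them too.

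**Remark 4.2.** Theorem 3.2 remains true if the learner need only succeed on chains started from their stationary distributions. Use $A_\eta$ and $A_{1-\eta}$ with stationary starts and $\eta\le1/2$. Both have $\sigma(a)\ge1/2$, so the constant path has probability at least $(1-\eta)^l/2$. As $\eta\to0$, this bound tends to $1/2$, the gap in $Q(b,a)$ tends to $1$, and the gap in $\sigma(a,a)$ tends to $1/2$. This suffices for $\alpha<1/4$ and $\delta<1/2$.

## 5 Sample Complexity of an Individual Markov Chain

We now require the learner to succeed only on $M_0$ and $M_1$. The least Bayes error for deciding between them is

$$R_l=\sum_s\min_i w_iP_i(s).$$

Lemma 5.4.8 of [9] asserts that (3.1) implies

$$R_l\ge\delta_BP(\tau).\tag{5.1}$$

Throughout, $N(s)=n(e_0|s)+n(e_1|s)$.

### 5.1 From distinguishing to learning

The next lemma replaces the matrix perturbation analysis of [9]. Since $\epsilon\sigma_0(u)\ge\epsilon_\sigma$, its accuracy bound is at least as strong, and it does not need the hypothesis $\epsilon_\sigma>0$.

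**Lemma 5.1.** *Every learner, on one of $M_0,M_1$, errs by at least $\epsilon/2$ in $\operatorname{dist}_Q$ with probability at least $R_l$. The same holds for $\operatorname{dist}_\sigma$ with $\epsilon\sigma_0(u)/2$ in place of $\epsilon/2$.*

**Proof.** Clearly $\operatorname{dist}_Q(M_0,M_1)=\epsilon$. With $\Delta=\sigma_1(u)-\sigma_0(u)$,

$$\sigma_1(e_0)-\sigma_0(e_0)=\epsilon\sigma_0(u)+\Delta\, Q_1(e_0),\qquad \sigma_0(e_1)-\sigma_1(e_1)=\epsilon\sigma_0(u)-\Delta\, Q_1(e_1).$$

Whatever the sign of $\Delta$, one of these is at least $\epsilon\sigma_0(u)$. So $\operatorname{dist}_\sigma(M_0,M_1)\ge\epsilon\sigma_0(u)$.

By the triangle inequality, on every path the learner's answer fails for at least one of the two chains. Its failure probabilities $f_0,f_1$ therefore satisfy $w_0f_0+w_1f_1\ge R_l$. ∎

### 5.2 A counterexample

**Proposition 5.2.** *Condition (3.1) does not imply (5.1). Theorem 3.2(a) becomes false if $\mathcal M^{[n]}$ is replaced by $\{M_0,M_1\}$.*

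**Proof.** Take two states $u,v$, initial state $u$, equal priors, $\gamma=10^{-4}$, and

$$Q_0=\begin{pmatrix}1/2&1/2\\ \gamma^2&1-\gamma^2\end{pmatrix},\qquad Q_1=\begin{pmatrix}1-\gamma&\gamma\\ \gamma^2&1-\gamma^2\end{pmatrix}.$$

Here $e_0=(u,u)$, $e_1=(u,v)$ and $\epsilon=1/2-\gamma$. Let $\delta_B=1/9$, $\theta=1/8$ and $l=10$.

The coin string $00$ alone contributes $1/8$ to $\beta_2$, so $SC_B\ge3$. We have $\sigma_0(u)\le2\gamma^2$ and $\sigma_1(u)\le\gamma$. Hence $l(K+2\theta)\le2.501$, and (3.1) holds.

The path $(u,v,\dots,v)$ uses $(u,v)$ with frequency $0.1$ and $(v,v)$ with frequency $0.9$. Since $\sigma_0(v,v)\ge1-3\gamma^2$, it is typical for $M_0$. Thus

$$\delta_BP(\tau)\ge\tfrac19\cdot\tfrac12\cdot\tfrac12(1-\gamma^2)^9>0.027 .$$

Now return $M_1$ if the path never leaves $u$, and $M_0$ otherwise. This rule is wrong with probability $2^{-10}<0.001$ under $M_0$, and with probability $1-(1-\gamma)^{10}<0.001$ under $M_1$. ∎

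The gap in the proof of (5.1) in [9] is that a bound for independent coins is applied after conditioning on $\tau$. This conditioning changes the law of the coins.

### 5.3 Distinguishing with an additive loss

The bound (5.1) equals $\delta_B-\delta_BP(\tau^c)$. It becomes true when the coefficient of $P(\tau^c)$ is raised to $1/2$.

**Theorem 5.3.** *If (3.1) holds, then*

$$R_l\ \ge\ \delta_B-\min_i w_iP_i(\tau^c)\ \ge\ \delta_B-\tfrac12P(\tau^c).$$

**Proof.** Let $m=SC_B-1\ge0$, so that $\beta_m\ge\delta_B$. Every $s\in\tau$ has $N(s)<l(K+2\theta)\le SC_B$, and hence $N(s)\le m$.

Given $x\in\{0,1\}^m$, run $M_0$ for $l$ steps with one change. The $j$-th time that the step drawn is $e_0$ or $e_1$, take the edge $e_{x_j}$ instead, and abort if $j>m$. Let $G(s|x)$ be the probability of obtaining the path $s$. Then

$$P_i(s)=\sum_xB_i(x)G(s|x)\qquad(s\in\tau,\ i=0,1).$$

Put $\mu(x)=\min_iw_iB_i(x)$, which has total mass $\beta_m$. For either value of $i$,

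$$R_l\ge\sum_x\mu(x)G(\tau|x)\ge\beta_m-\sum_xw_iB_i(x)\big(1-G(\tau|x)\big)=\beta_m-w_iP_i(\tau^c).$$

The two subtracted terms, for $i=0$ and $i=1$, sum to $P(\tau^c)$. ∎

## 6 Explicit Calculation

Theorem 5.3 can be vacuous when $\delta_B$ is much smaller than $P(\tau^c)$. We now give an explicit bound without typical sequences, and use it to recover (5.1) for small $\delta_B$.

### 6.1 Derivation

For $p\in[p_0,p_1]$, let $M_*$ agree with $M_0$ except that $Q_*(e_0)=rp$ and $Q_*(e_1)=r(1-p)$. Write $P_*$ and $E_*$ for its path law and expectation.

Let $h(y)$ be the expected number of steps from state $y$ up to and including the first use of $e_0$ or $e_1$. It does not depend on $p$, and it is finite because $M_0$ is irreducible and $r>0$. Put

$$\nu=K\big(l+\max_yh(y)\big).$$

**Lemma 6.1.** *For every $p\in[p_0,p_1]$, $E_*N\le\nu$.*

**Proof.** Let $g(p)=p\,h(v_0)+(1-p)h(v_1)$. Conditioning on the first step gives

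$$(Q_*h)(y)-h(y)=-1+r\,g(p)\,\mathbf 1[y=u].\tag{6.1}$$

Take $p=p_i$ and average over $\sigma_i$. This gives $g(p_i)=1/(r\sigma_i(u))\ge1/K$. Since $g$ is affine, $g\ge1/K$ on $[p_0,p_1]$.

Now sum (6.1) over $y=s_0,\dots,s_{l-1}$ and take expectations:

$$g(p)\,E_*N=l+E_*h(s_l)-E_*h(s_0)\le l+\max_y h(y).\qquad∎$$

Write $D(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$. If $0<p_0<p_1<1$, continuity gives a point $p\in(p_0,p_1)$ with $D(p\|p_0)=D(p\|p_1)$. The common value $C>0$ is the Chernoff information of the two coins.

**Theorem 6.2.** *Suppose that $0<p_0<p_1<1$. Let $w=\min(w_0,w_1)$ and $\lambda=\ln\frac{p_1(1-p_0)}{p_0(1-p_1)}$. Then for all $l$ and $m$,*

$$R_l\ge w\exp\!\Big(-C\nu-\frac\lambda4\sqrt\nu\Big),\qquad \beta_m\le e^{-Cm}.\tag{6.2}$$

**Proof.** Use the point $p$ just chosen. Let $Y=n(e_0|s)-pN$ and $\lambda_i=\ln\frac{p(1-p_i)}{p_i(1-p)}$. Then $\lambda_0>0>\lambda_1$ and $\lambda_0-\lambda_1=\lambda$. On the common support of the three path laws,

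$$\ln\frac{P_*(s)}{P_i(s)}=CN+\lambda_iY.\tag{6.3}$$

Each step adds $1-p$ to $Y$ if it uses $e_0$, adds $-p$ if it uses $e_1$, and adds $0$ otherwise. Under $P_*$ these increments are martingale differences. Hence $E_*Y=0$ and $E_*Y^2=p(1-p)E_*N\le\nu/4$. It follows that

$$E_*\max_i\lambda_iY=\frac\lambda2E_*|Y|\le\frac\lambda4\sqrt\nu .$$

By (6.3), Jensen's inequality and Lemma 6.1,

$$R_l\ge w\,E_*\exp\big(-CN-\max_i\lambda_iY\big)\ge w\exp\!\Big(-C\nu-\frac\lambda4\sqrt\nu\Big).$$

Identity (6.3) also holds for strings of $m$ coins, with $N=m$. Since $\max_i\lambda_iY\ge0$, it gives $\min_iB_i(x)\le e^{-Cm}B_*(x)$, where $B_*$ is the law of $m$ coins of bias $p$. Summing over $x$ proves the second bound. ∎

### 6.2 Small error probabilities

**Corollary 6.3.** *Fix $M_0$, $M_1$, the priors and $\theta>0$. There is $\delta_0>0$ such that (3.1) implies (5.1) whenever $\delta_B\le\delta_0$. Unless $(p_0,p_1)=(0,1)$, it then implies the stronger bound $R_l\ge\delta_B$.*

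**Proof.** First suppose that $0<p_0<p_1<1$, and let $L=\ln(1/\delta_B)$. Since $\delta_B\le\beta_{SC_B-1}$, the second bound in (6.2) gives $SC_B\le1+L/C$. By (3.1) and the first bound in (6.2),

$$\ln\frac1{R_l}\le\frac{K}{K+2\theta}\,L+O(\sqrt L)\qquad(L\to\infty).$$

The implied constant depends only on the fixed data. Since $\theta>0$, the right side is at most $L$ for all large $L$.

If $p_1=1$ and $p_0>0$, take $p=1$ and $C=-\ln p_0$. Then $P_0=e^{-CN}P_1$ on the support of $P_1$, and $\beta_m\le p_0^m$. Jensen's inequality and Lemma 6.1 give (6.2) with $\lambda=0$, so the same argument applies. The case $p_0=0$, $p_1<1$ is symmetric.

If $(p_0,p_1)=(0,1)$, then $\beta_1=0$ and $SC_B\le1$. Every $s\in\tau$ has $N(s)=0$, and so $P_0(s)=P_1(s)$. Hence $R_l\ge wP(\tau)$, and we may take $\delta_0=w$. ∎

By Lemma 5.1, both parts of Theorem 3.2 therefore hold for the two-element class $\{M_0,M_1\}$, at the original threshold (3.1), in two forms:

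- For every $\delta_B$, they hold with $\delta=\delta_B-\frac12P(\tau^c)$.
- For $\theta>0$ and $\delta_B\le\delta_0$, they hold with the original $\delta=\delta_BP(\tau)$.

Proposition 5.2 shows that the restriction on $\delta_B$ in the second form cannot be dropped for part (a). We do not settle whether the extra hypothesis $\epsilon_\sigma>0$ allows it to be dropped for part (b). Theorem 3.2 itself, proved in Section 4, needs no such restriction.
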